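\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eiid}{\mathbb{E}^{\otimes}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Efficiency Limits of Nested MLMC for Well-Specified Sequential Neural Posterior Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic posterior transformation (APT) trains a posterior estimator on a loss that contains an intractable normalizing constant. Yang, Xiong and He (2024) replaced the usual atomic approximation by unbiased multilevel Monte Carlo (MLMC) gradients and left open how to make these faster. We determine how much can be gained. We assume a well-specified model, finite second moments, and independent inner samples for each simulation, and we measure efficiency by the asymptotic optimal gap of averaged stochastic gradient descent. First, atomic APT with $\lceil 3C\rceil$ inner samples is at least as efficient as their unbiased estimators of mean cost $C$, whatever the level probabilities. Second, we find the exact optimum over all regular gradient estimators that are conditionally consistent for every proposal and use $m$ inner samples on average, under any stopping rule. A two-level estimator with problem-dependent baselines approaches it. The optimum can beat atomic APT by an unbounded factor, but for bounded scores the gain is at most quadratic, and this is sharp. In a $d$-dimensional Gaussian model with a fixed budget, the gap grows at least as $2^d$ for regular unbiased gradients, about as $1.225^d$ for atomic APT, and about as $1.115^d$ at the optimum.
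\end{abstract}

\section{Introduction}\label{sec:intro}

Many scientific models can be simulated but have no usable likelihood. Sequential neural posterior estimation (SNPE) fits a conditional density estimator to simulations whose parameters come from an adaptively chosen proposal \cite{pm16}. The APT method \cite{apt} corrects for the proposal inside the loss. This introduces a normalizing constant, which is itself an expectation under the proposal. The standard remedy, atomic APT, normalizes over the simulated parameter and a few other draws.

Yang, Xiong and He \cite{yxh} treat the loss as a nested expectation instead. Using antithetic MLMC \cite{giles,goda} and randomized levels \cite{rg}, they construct two unbiased gradient estimators, RU-MLMC and GRR-MLMC, and a truncated one, TGRR-MLMC. The unbiased estimators reach accuracy $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$. The authors report that MLMC takes more time than atomic APT and leave its acceleration to future work. The cost exponent cannot settle the comparison between the two methods. In a well-specified model the atomic gradient also has mean zero at the true posterior, so both methods converge at the same rate and differ in the constant. We study this constant, denoted by $\R$.

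Atomic APT is a form of ranking noise-contrastive estimation (NCE) \cite{dmp,olmin}. Ma and Collins \cite{mc} showed that ranking NCE is consistent and becomes efficient as the number of noise samples grows. They also showed that logistic NCE \cite{gh} can be inconsistent when the normalizing constant depends on the data, as it does in APT. For unconditional models, Riou-Durand and Chopin \cite{rdc} proved that logistic NCE has smaller asymptotic variance than Monte Carlo maximum likelihood with the same iid samples. NCE can be exponentially inefficient in the dimension \cite{lee}, and suitably debiased importance sampling is asymptotically as efficient as its self-normalized version \cite{djkw}. These results do not compare a multilevel gradient with a ranking gradient at finite cost. Nor do they give the best efficiency available when the number of inner samples is random.

We answer both questions for well-specified models with finite second moments, when each simulation receives its own iid inner samples.
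\begin{enumerate}
\item Atomic APT with $\lceil3C\rceil$ inner samples has a value of $\R$ no larger than that of RU-MLMC or GRR-MLMC with mean cost $C$ (Theorem~\ref{thm:three}). No tuning of the base level or the level probabilities changes this.
\item Among regular, conditionally consistent estimators with at most $m$ inner samples on average, the infimum of $\R$ is the value of logistic NCE with oracle baselines (Theorems~\ref{thm:lower} and \ref{thm:twolevel}). A two-level estimator approaches this value and stays exactly consistent when its baselines are wrong.
\item For bounded scores, this optimum is at least a constant times the square root of the atomic value (Theorem~\ref{thm:quadratic}). The exponent is sharp. In a Gaussian model, unbiased gradients, atomic APT and the optimum are exponentially separated (Proposition~\ref{prop:gauss}).
\end{enumerate}

Several ingredients are borrowed. The optimality of a conditional score at a fixed sample size goes back to Godambe \cite{godambe} and Lindsay \cite{lindsay}. Our other lower bounds combine the efficient score of case-control sampling \cite{brw} with the sequential information inequality of Wolfowitz \cite{wolf}. The two-level estimator uses the product form of the bias familiar from doubly robust estimation \cite{trr}, together with Midzuno's unbiased ratio estimator \cite{midzuno}. Lemma~\ref{lem:laplace} refines a convexity property that Laitinen and Vihola \cite{lv} proved for iterated sampling importance resampling.

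Section~\ref{sec:setup} defines the setting and analyzes atomic APT. Section~\ref{sec:mlmc} compares it with the multilevel estimators, and Section~\ref{sec:opt} determines the optimum. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:remarks} discusses limitations. Three longer arguments are placed in the appendices.

\section{Gradient queries for APT}\label{sec:setup}

\subsection{Problem formulation}

Let $p(\theta)$ be the prior, $Q$ the proposal, and $q_\phi(\theta|x)$ the density estimator, with $\phi\in\mathbb R^d$. An \emph{outer sample} is a pair $\theta_0\sim Q$, $x\sim p(x|\theta_0)$. We write $Q(f)$ for the integral of $f$ in $\theta$ at fixed $x$. With $g_\phi(x,\theta)=q_\phi(\theta|x)/p(\theta)$, the APT loss is
\[
\mathcal L(\phi)=\E\left[-\log g_\phi(x,\theta_0)+\log Q(g_\phi)\right].
\]
Suppose that $q_{\phi^*}$ is the true posterior, and put
\[
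g=g_{\phi^*},\qquad h=\nabla_\phi\log g_\phi\big|_{\phi=\phi^*},\qquad W=g/Q(g).
\]
Given $x$, the law of $\theta_0$ is then $\Pi=WQ$. Writing $v^{\otimes2}=vv^T$, define
\[
S=h-\Pi(h),\qquad F=\E\,\Pi(S^{\otimes2}),\qquad \Sigma=\E\,Q(W^2S^{\otimes2}).
\]
A subscript $j$ on $g,h,W$ or $S$ means evaluation at $(x,\theta_j)$. The exact gradient for one outer sample is $-S_0$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The model is well specified, that is, $q_{\phi^*}(\theta|x)=p(\theta|x)$, and $g>0$. The matrix $F$ is finite and positive definite, $\Sigma$ is finite, and $Q(W^2)<\infty$ for almost every $x$.
\end{ass}

A \emph{query} receives an outer sample and draws iid \emph{inner samples} $\theta_1,\theta_2,\dots$ from the proposal. It stops after $T\ge0$ draws and returns $G\in\mathbb R^d$. Both the decision to stop and the output may depend on everything drawn so far, on auxiliary randomness, and on the whole function $g_\phi$. The same rule is used when the proposal changes. We consider the rule at $\phi=\phi^*$.

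If the proposal is changed to $Q'$, then, given $x$, the inner samples have law $Q'$ and $\theta_0$ has law $gQ'/Q'(g)$. The proposal of SNPE changes in every round, so the true posterior should remain a fixed point under such changes.

\begin{definition}\label{def}
A query is \emph{consistent} if, for almost every $x$ and every $Q'$ with $dQ'/dQ$ bounded above and away from zero, $T$ is almost surely finite and $G$ has conditional mean zero given $x$ under $Q'$.

It is \emph{regular} if, for almost every $x$ and every bounded $u$ with $Q(u)=0$, the conditional second moment of $G$ under $(1+tu)Q$ is finite for small $t$ and continuous at $t=0$.

It is \emph{unbiased} if $\E[G\,|\,x,\theta_0]=-S_0$.
\end{definition}

Regularity is automatic if $G$ is square integrable and $T$ is bounded given $x$. We measure a query by
\begin{equation}\label{eq:R}
\R(G)=\tr\left(FJ^{-1}VJ^{-T}\right),\qquad V=\E[G^{\otimes2}],\quad J=-\E[GS_0^T],
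\end{equation}
with $\R(G)=\infty$ if $V$ is infinite or $J$ is singular.

This is the usual asymptotic constant. Under standard smoothness conditions, $J$ is the Jacobian of the mean of the query at $\phi^*$, and $F$ is the Hessian of $\mathcal L$. Averaged stochastic gradient descent with $n$ queries has asymptotic covariance $J^{-1}VJ^{-T}/n$ \cite{pj}. Hence the limit law of $2n(\mathcal L(\bar\phi_n)-\mathcal L(\phi^*))$ has mean $\R(G)$. Our theorems concern \eqref{eq:R} itself and do not use these conditions. The exact gradient has $\R=d$. An unbiased query has $J=F$ and $\R=\tr(F^{-1}V)$.

\subsection{Atomic APT}

Let $\hat\mu_{i:j}=\sum_{k=i}^jg_kh_k\big/\sum_{k=i}^jg_k$. The atomic query with $n$ inner samples is
\[
A_n=-h_0+\hat\mu_{0:n}.
\]
Let $\Eiid$ denote expectation when, given $x$, all the $\theta_j$ including $\theta_0$ are iid from $Q$. For $\psi$ symmetric in $\theta_0,\dots,\theta_n$,
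\begin{equation}\label{eq:sym}
\E[f(\theta_0)\psi\,|\,x]=\Eiid\Big[\frac{\psi}{n+1}\sum_{j=0}^nW_jf(\theta_j)\,\Big|\,x\Big].
\end{equation}
Thus $\hat\mu_{0:n}$ is the conditional mean of $h_0$ given $x$ and the unordered sample. The same holds under every $Q'$, so $A_n$ is consistent. Its matrices $J$ and $V$ both equal $F_n:=\E[A_n^{\otimes2}]$, and
\begin{equation}\label{eq:pyth}
\R(A_n)=\tr(FF_n^{-1}),\qquad F-F_n=\E\left[(\hat\mu_{0:n}-\Pi(h))^{\otimes2}\right].
\end{equation}
Here $F_0=0$. Writing the conditional covariance as a sum over pairs and using \eqref{eq:sym} gives
\begin{equation}\label{eq:pairs}
F_n=\frac n2\,\Eiid\left[\frac{W_0W_1(h_0-h_1)^{\otimes2}}{W_0+\dots+W_n}\right].
\end{equation}

\begin{lemma}\label{lem:laplace}
For each $a\in\mathbb R^d$ there is a finite measure $\nu$ on $(0,1)$ such that $a^T(F-F_n)a=\int\lambda^n\,\nu(d\lambda)$ for all $n\ge0$. In particular, $0\prec F_1\preceq F_n\preceq nF_1$ for $n\ge1$.
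\end{lemma}

\begin{proof}
Fix $x$ and replace $h$ by $a^Th$. For $t\ge0$, put
\[
\varphi(t)=Q(e^{-tW}),\qquad v(t)=\min_{c\in\mathbb R}Q\big(We^{-tW}(h-c)^2\big).
\]
The function $v$ is continuous and decreases from $\Pi(S^2)$ to $0$. By the pairwise formula for a weighted variance,
\[
\tfrac12\Eiid\big[W_0W_1e^{-t(W_0+W_1)}(h_0-h_1)^2\,\big|\,x\big]=-\varphi'(t)v(t).
\]
Insert $1/y=\int_0^\infty e^{-ty}dt$ into \eqref{eq:pairs}. By Tonelli's theorem, the contribution of $x$ to $a^TF_na$ is
\[
\int_0^\infty v\,d(1-\varphi^n)=\int_0^\infty(1-\varphi^n)\,(-dv).
\]
Take for $\nu$ the image of $-dv$ under $\varphi$, averaged over $x$. The last claim follows from $0<1-\lambda\le1-\lambda^n\le n(1-\lambda)$.
\end{proof}

\section{Multilevel nested APT versus atomic APT}\label{sec:mlmc}

Let $M_\ell=2^\ell M_0$. At $\phi^*$, the level differences of \cite{yxh} are
\[
\Delta_0=-h_0+\hat\mu_{1:M_0},\qquad
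\Delta_\ell=\hat\mu_{1:M_\ell}-\tfrac12\left(\hat\mu_{1:M_{\ell-1}}+\hat\mu_{M_{\ell-1}+1:M_\ell}\right)\quad(\ell\ge1).
\]
A \emph{multilevel query} has the form
\begin{equation}\label{eq:ml}
G=\sum_{\ell\ge0}\frac{N_\ell}{p_\ell}\Delta_\ell .
\end{equation}
The $N_\ell$ are indicators with $\E N_\ell=p_\ell>0$. They are independent of all samples, and at least one of them equals $1$. Each level draws its own inner samples, as in Algorithm~1 of \cite{yxh}. The mean cost is $C=\sum_\ell p_\ell M_\ell\ge M_0$.

For a random level $L$, the choice $N_\ell=\mathbf 1\{L=\ell\}$ gives RU-MLMC. The choice $N_\ell=\mathbf 1\{L\ge\ell\}$ gives GRR-MLMC, once its base level is relabeled as level $0$. Both are unbiased under the conditions of \cite{yxh}.

\begin{theorem}\label{thm:three}
Under Assumption~\ref{ass}, every unbiased multilevel query $G$ of mean cost $C<\infty$ satisfies
\[
\R\big(A_{\lceil3C\rceil}\big)\le\R(G)
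\qquad\text{and}\qquad
\R(G)\ge d+\frac{\tr(F^{-1}\Sigma)}{C}.
\]
\end{theorem}

A small variance of $G$ forces the self-normalized estimator to be stable on every level. This in turn forces the atomic information to be large on every level. Lemma~\ref{lem:laplace} then carries the bound to sample sizes between and below those levels.

\begin{proof}
We may assume that $V$ is finite and, after a linear change of parameter, that $F=\Id$. In Steps 1--4 we fix a unit vector $a$ and replace $h$ by $a^Th$, so that $V$, $\Sigma$ and $F_n$ are scalars and $F=1$. Let
\[
e(y)=\int\lambda^y\,\nu(d\lambda),\qquad y\ge0,
\]
with $\nu$ from Lemma~\ref{lem:laplace}. This function is nonincreasing and, by H\"older's inequality, log-convex. Also $e(0)=1$.

\emph{Step 1: the level variances.} Put $V_\ell=\E\Var(\Delta_\ell|x,\theta_0)$ and $B=C(V-1)$. Given $x$, $\theta_0$ and the indicators, \eqref{eq:ml} is a finite sum of independent terms. The law of total variance and unbiasedness give
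\[
V\ge\Var\big(\E[G|x,\theta_0]\big)+\sum_\ell\frac{V_\ell}{p_\ell}=1+\sum_\ell\frac{V_\ell}{p_\ell}.
\]
By the Cauchy--Schwarz inequality, $\sum_\ell\sqrt{M_\ell V_\ell}\le\sqrt B$.

\emph{Step 2: stability on every level.} Put $\sigma_\ell^2=\E\Var(\hat\mu_{1:M_\ell}|x)$, so that $\sigma_0^2=V_0$. The two halves in $\Delta_\ell$ are independent given $x$. Minkowski's inequality therefore gives $\sigma_\ell\le\sigma_{\ell-1}/\sqrt2+\sqrt{V_\ell}$. Multiplying by $\sqrt{M_\ell}$ and summing, we obtain
\begin{equation}\label{eq:stable}
M_\ell\sigma_\ell^2\le B\qquad(\ell\ge0).
\end{equation}
Given $x$, the variable $\sqrt M(\hat\mu_{1:M}-\Pi(h))$ converges in law to $\mathcal N(0,Q(W^2S^2))$. Variance is lower semicontinuous under convergence in law, since it is half the second moment of the difference of two independent copies. Fatou's lemma in $x$ now yields
\begin{equation}\label{eq:sigma}
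0<\Sigma\le B.
\end{equation}

\emph{Step 3: atomic information on every level.} Let $M=M_\ell$ and
\[
\overline W=\frac1M\sum_{j=1}^MW_j,\qquad
X=\frac1M\sum_{j=1}^MW_jS_j=\overline W\,\big(\hat\mu_{1:M}-\Pi(h)\big).
\]
Then $\E[X|x]=0$ and $\E X^2=\Sigma/M$. By \eqref{eq:pyth} and \eqref{eq:sym},
\[
e(M-1)=\E\big[\overline W(\hat\mu_{1:M}-\Pi(h))^2\big]=\E\Cov(X,\hat\mu_{1:M}|x)\le\sqrt{\Sigma/M}\,\sigma_\ell .
\]
Combining this with \eqref{eq:stable} and \eqref{eq:sigma} gives
\begin{equation}\label{eq:dyadic}
e(M_\ell)\le B/M_\ell\qquad(\ell\ge0).
\end{equation}

\emph{Step 4: interpolation.} Put $z=C/B$, so that $V=1+1/z$. We claim that $e(3C)\le1/(1+z)$.

Suppose first that $z\ge2/3$. Since $3C\ge M_0$, there is an $\ell$ with $y=3C/M_\ell\in[1,2)$. Log-convexity and \eqref{eq:dyadic} give
\[
e(3C)\le e(M_\ell)^{2-y}e(2M_\ell)^{y-1}\le\frac{y2^{1-y}}{3z}\le\frac2{5z}\le\frac1{1+z},
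\]
where we used $y2^{1-y}<1.07$.

Suppose next that $z<2/3$. Then $M_0\le C<2B$, so there is an $\ell$ with $y=M_\ell/B\in[2,4)$, and $3C<M_\ell$. On $[2,4]$ we have $(\log y)/y\ge(\log2)/2>1/3$. Hence
\[
e(3C)\le e(M_\ell)^{3C/M_\ell}\le\exp\Big(-3z\,\frac{\log y}y\Big)\le\exp(-z)\le\frac1{1+z}.
\]
This proves the claim. With $n=\lceil3C\rceil$ it follows that $F_n\ge z/(1+z)=1/V$.

\emph{Step 5: all directions.} In matrix notation, we have shown that $a^TF_na\ge1/(a^TVa)$ for every unit vector $a$. Let $v_1\le\dots\le v_d$ be the eigenvalues of $V$. For unit $a$ in the span of the first $k$ eigenvectors, $a^TF_na\ge1/v_k$. By the Courant--Fischer theorem, the $k$th largest eigenvalue of $F_n$ is at least $1/v_k$. Therefore $\tr F_n^{-1}\le\tr V$, which is the first assertion. Finally, \eqref{eq:sigma} says that $V\succeq F+\Sigma/C$, which gives the second.
\end{proof}

The factor $3$ cannot be replaced by a number below $1$. Indeed, if $W\equiv1$, then $\Delta_\ell=0$ for $\ell\ge1$, and $\R(A_n)=d(1+1/n)$ by \eqref{eq:pairs}. A query with $p_0=1$ then has $\R=d(1+1/M_0)$, at a cost as close to $M_0$ as we like.

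TGRR-MLMC is not covered by the theorem, because its mean need not vanish at $\phi^*$. Given $x$, that mean is $\E[\hat\mu_{1:M}|x]-\Pi(h)$, where $M$ is the size of its top level. If $Q$ is uniform on $\{0,1\}$, $g\propto1+\theta$ and $h=\theta$, this is strictly negative for every $M$ by Jensen's inequality. Theorem~\ref{thm:lower}(i) below bounds every consistent modification that keeps a cap on the number of inner samples.

\section{Optimal queries}\label{sec:opt}

\subsection{Lower bounds}

For a budget $m>0$, define
\[
\omega=\frac{mW}{m+W},\qquad c_m=\frac{Q(\omega h)}{Q(\omega)},\qquad
I_m=\E\,Q\big(\omega(h-c_m)^{\otimes2}\big),\qquad
\R_m^*=\tr(FI_m^{-1}).
\]
We have $0\prec I_m\preceq F$. The matrix $I_m$ is the information in logistic NCE with $m$ noise samples per data point, after projecting out a separate intercept for each $x$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, let $G$ be a consistent and regular query.
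\begin{enumerate}
\item[(i)] If $m\ge1$ is an integer and $T\le m$ always, then $\R(G)\ge\R(A_m)$.
\item[(ii)] If $\E[T|x]\le m$ for almost every $x$, then $\R(G)\ge\R_m^*$.
\item[(iii)] If $\E[T|x]\le m$ for almost every $x$ and $G$ is unbiased, then $\R(G)\ge d+\tr(F^{-1}\Sigma)/m$.
\end{enumerate}
\end{theorem}

Part (i) is the classical optimality of the conditional score \cite{godambe,lindsay}, and we prove it for completeness. The other parts rest on the following lemma, proved in Appendix~\ref{app:orth}.

\begin{lemma}\label{lem:orth}
Let $G$ be consistent and regular, with $\E[T|x]<\infty$. For almost every $x$ and every $u\in L^2(\Pi+Q)$ with $Q(u)=0$,
\[
\E\Big[G\sum_{j=0}^Tu(\theta_j)\,\Big|\,x\Big]=0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $\R(G)<\infty$. Suppose that $Y$ satisfies $\E[GY^T]=J$ and $\E[Y^{\otimes2}]\preceq K$ for some $K\succ0$. Expanding $\E[(G-JK^{-1}Y)^{\otimes2}]\succeq0$ gives $V\succeq JK^{-1}J^T$, and so
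\begin{equation}\label{eq:cs}
\R(G)\ge\tr(FK^{-1}).
\end{equation}

(i) Averaging over the auxiliary randomness preserves $J$ and does not increase $V$. So let $G$ be a function of $x,\theta_0,\dots,\theta_m$. Consistency says that
\[
\Eiid\Big[GW_0\prod_{j=0}^mf(\theta_j)\,\Big|\,x\Big]=0
\]
for all $f$ bounded above and away from zero. Take $f=\sum_{i=0}^mt_if_i$ with such $f_i$ and with $t_i>0$, and extract the coefficient of $t_0\cdots t_m$. The symmetrization of $GW_0$ then integrates to zero against every product $\prod_jf_j(\theta_j)$, so it vanishes. Hence $G$ is orthogonal to every symmetric square-integrable function, including $\hat\mu_{0:m}-\Pi(h)$. This gives $J=\E[GA_m^T]$, and \eqref{eq:cs} applies with $K=F_m$.

(ii) Put $k=\frac W{m+W}(h-c_m)$. Then $Q(k)=0$. Also $k\in L^2(\Pi+Q)$, because $|k|^2\le\min(1,W/m)|h-c_m|^2$. Let
\[
Y=-(h_0-c_m)+\sum_{j=0}^Tk(\theta_j)=-\frac m{m+W_0}(h_0-c_m)+\sum_{j=1}^Tk(\theta_j).
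\]
By Lemma~\ref{lem:orth} and $\E[G|x]=0$, the first expression gives $\E[GY^T]=J$. In the second expression, the sum has mean zero given $(x,\theta_0)$. Wald's second identity yields
\begin{equation}\label{eq:wald}
\E[Y^{\otimes2}|x]=Q\left(\frac{m^2W+\E[T|x]\,W^2}{(m+W)^2}(h-c_m)^{\otimes2}\right)\preceq Q\big(\omega(h-c_m)^{\otimes2}\big).
\end{equation}
So \eqref{eq:cs} applies with $K=I_m$.

(iii) For bounded $u$ with $Q(u)=0$, Lemma~\ref{lem:orth} and unbiasedness give
\[
\E\Big[G\sum_{j=1}^Tu(\theta_j)\,\Big|\,x\Big]=-\E[Gu(\theta_0)|x]=Q(WSu).
\]
The first and last expressions are continuous in $u\in L^2(Q)$, so we may take for $u$ the components of $WS$. With $Y=-S_0+m^{-1}\sum_{j=1}^TW_jS_j$, we obtain
\[
\E[GY^T]=F+\Sigma/m\succeq\E[Y^{\otimes2}].
\]
Expanding $\E[(G-Y)^{\otimes2}]\succeq0$ gives $V\succeq F+\Sigma/m$.
\end{proof}

\subsection{A two-level query that approaches the bound}

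The variable $Y$ in the proof of (ii) involves $Q(g)$ and $c_m$. Once these are frozen, it is no longer consistent. However, its mean under a new proposal is a product of two errors, and this product can be removed at almost no cost.

Choose any baselines $z(x)>0$ and $c(x)\in\mathbb R^d$, and put
\[
w=g/z,\qquad k=\frac w{m+w}(h-c).
\]
Let $T_0$ be an independent, bounded, nonnegative integer variable with mean $m$. Define
\[
Y=-\frac m{m+w_0}(h_0-c)+\sum_{j=1}^{T_0}k(\theta_j),\qquad
D_n=\frac{m}{n\sum_{j=0}^nw_j}\sum_{0\le i\ne j\le n}k(\theta_i)(w_j-1),
\]
where $D_n$ uses the same $\theta_0$ and $n$ new inner samples. Let $\xi$ be an independent Bernoulli variable with mean $n^{-3/2}$. The \emph{two-level query} is
\begin{equation}\label{eq:two}
G=Y-n^{3/2}\xi D_n,
\end{equation}
and $D_n$ is computed only when $\xi=1$. The integer $n\ge2$ may depend on $x$.

\begin{theorem}\label{thm:twolevel}
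Under Assumption~\ref{ass}, the query \eqref{eq:two} is consistent for every choice of $z$, $c$ and $n$. Moreover, for every $m>0$,
\[
\inf\big\{\R(G):\ G\text{ is consistent and regular, }\E[T|x]\le m\text{ a.s.}\big\}=\R_m^*.
\]
\end{theorem}

\begin{proof}
Fix $x$ and a proposal $Q'$. The first term of $Y$ has mean $-mQ'(k)/Q'(w)$, so $Y$ has mean
\[
\frac{m\,Q'(k)\,(Q'(w)-1)}{Q'(w)}.
\]
The correction $D_n$ is symmetric in $\theta_0,\dots,\theta_n$. By \eqref{eq:sym} under $Q'$, its mean is the iid expectation of $D_n\sum_jw_j/((n+1)Q'(w))$. The sum of the weights cancels, and we obtain the same value. Thus $G$ is consistent.

Now take $z=Q(g)$ and $c=c_m$. Under $Q$, the computation \eqref{eq:wald} gives $\E[Y^{\otimes2}]=I_m$. Since $Q(\omega(h-c_m))=0$, we also have
\[
-\E[YS_0^T]=\E\,Q\big(\omega(h-c_m)(h-\Pi(h))^T\big)=I_m.
\]
In Appendix~\ref{app:corr} we show that, for almost every $x$,
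\begin{equation}\label{eq:corr}
\E\big[|D_n|^2\,\big|\,x\big]=\mathcal O(n^{-2}).
\end{equation}
The correction therefore has conditional second moment $\mathcal O(n^{-1/2})$ and mean cost $n^{-1/2}$.

Given $\delta>0$, let $n(x)$ be the least $n\ge2$ for which both are at most $\delta$. Then $\E|G-Y|^2\le\delta$, so $J$ and $V$ tend to $I_m$ as $\delta\to0$. The query is regular, since $T$ is bounded given $x$. Its mean cost is at most $m+\delta$. To meet the budget, run it with probability $\pi=m/(m+\delta)$ and divide by $\pi$, and otherwise return zero. This preserves $J$ and multiplies $V$ by $1/\pi$. Hence the infimum is at most $\R_m^*$, and Theorem~\ref{thm:lower}(ii) gives equality.
\end{proof}

The baselines that approach the infimum depend on the problem. Errors in them change $\R$ but leave the true posterior a fixed point. This is the difference from logistic NCE, whose consistency needs the correct normalizing constants.

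\subsection{The largest gain over atomic APT}

\begin{theorem}\label{thm:quadratic}
Under Assumption~\ref{ass}, let $m\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $|F^{-1/2}S|\le H$ almost surely, then $\R(A_m)\le H^2(\R_m^*)^2$.
\item[(ii)] If $Q(W^2)\le\chi$ for almost every $x$, then $\R(A_m)\le(1+\chi/m)\,\R_m^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $F=\Id$, fix a unit vector $a$, and replace $h$ by $a^Th$. Let $f(x)$ and $i(x)$ be the contributions of $x$ to $a^TF_ma$ and $a^TI_ma$, and put $\kappa(x)=Q(\omega)$. Apply Jensen's inequality to $W_2,\dots,W_m$ in \eqref{eq:pairs}, as in \cite{alv}. Since $(m+W_0)(m+W_1)\ge m(m+W_0+W_1)$,
\[
f\ge\frac12\Eiid\left[\frac{mW_0W_1(h_0-h_1)^2}{m-1+W_0+W_1}\,\Big|\,x\right]
\ge\frac12\Eiid\big[\omega_0\omega_1(h_0-h_1)^2\,\big|\,x\big]=\kappa\,i.
\]
In case (i), $i\le Q(\omega S^2)\le H^2\kappa$, so $f\ge i^2/H^2$. Averaging over $x$ gives $a^TF_ma\ge(a^TI_ma)^2/H^2$. By the Courant--Fischer theorem,
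\[
\tr F_m^{-1}\le H^2\tr I_m^{-2}\le H^2(\tr I_m^{-1})^2.
\]
In case (ii), Jensen's inequality gives $\kappa=\Pi(m/(m+W))\ge m/(m+\chi)$. Hence $F_m\succeq\frac m{m+\chi}I_m$.
\end{proof}

\section{Examples}\label{sec:examples}

In each example the density estimator is an exponential tilt of the true posterior, and $\phi^*=0$. Adding a function of $x$ to $h$ changes none of $F$, $\Sigma$, $F_n$ and $I_m$.

\textbf{A noisy label.} Let the prior and the proposal be uniform on $\{1,\dots,K\}$, with $K\ge2$. The simulator returns $x=\theta$ with probability $1-1/K$, and a uniformly chosen other label otherwise. Take $q_\phi\propto p(\theta|x)\exp(\phi\mathbf 1\{\theta=x\})$. Then $W=K-1$ if $\theta=x$, and $W=1/(K-1)$ otherwise. With $\eta=(K-1)/K^2$, direct computation gives
\[
F=\Sigma=\eta,\qquad I_1=\frac\eta2,\qquad F_1=\frac{\eta}{K-1+1/(K-1)}.
\]
Thus $\R_1^*=2$ for every $K$, whereas $\R(A_n)\ge(K-1)/n$ by Lemma~\ref{lem:laplace}. By Theorem~\ref{thm:three}, every unbiased multilevel query has
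\[
\R(G)\ge\frac{K-1}{\lceil3C\rceil}.
\]
Both atomic APT and the unbiased estimators of \cite{yxh} can therefore be improved by an unbounded factor. The information bound for unbiased queries is only $1+1/C$ here, so the comparison in Theorem~\ref{thm:three} does not follow from it.

\textbf{A quadratic gain.} Let $\theta=(\vartheta,s)\in(\mathbb R/\mathbb Z)\times\{-1,1\}$, with uniform prior and proposal. Let $x$ be $\vartheta$ plus independent noise. For $0<\epsilon\le1/4$, the noise density equals $1$ on a set of length $\epsilon$, a constant $b$ on a disjoint set of length $\epsilon^2$, and $\epsilon^2$ elsewhere. Normalization gives $1<b\le\epsilon^{-2}$.

Take $q_\phi\propto p(\theta|x)e^{\phi s}$. Then $S=s$ and $F=H=1$, and $W$ is the noise density at $x-\vartheta$. We have $I_1=Q(W/(1+W))\in[\epsilon/2,\epsilon]$. By \eqref{eq:pairs},
\[
F_1\le\Eiid\min(W_0,W_1)=\int_0^\infty Q(W>t)^2\,dt\le\epsilon^2+(\epsilon+\epsilon^2)^2+b\epsilon^4\le4\epsilon^2.
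\]
Hence $\R(A_1)\ge(\R_1^*)^2/16$, while $\R_1^*\to\infty$ as $\epsilon\to0$. The exponent in Theorem~\ref{thm:quadratic}(i) is sharp.

\textbf{Gaussian model.} Let the prior be $\mathcal N(0,\tau^2\Id)$ on $\mathbb R^d$, the simulator $x\sim\mathcal N(\theta,\Id)$, and the proposal $Q=\mathcal N(0,\Id)$. As $\tau\to\infty$, the posterior at $x_o=0$ tends to $Q$, so this is the proposal that SNPE aims for under a diffuse prior. Take $q_\phi\propto p(\theta|x)e^{\phi^T\theta}$.

\begin{proposition}\label{prop:gauss}
In this model, fix an integer $m\ge1$ and consider queries with $\E[T|x]\le m$. Every unbiased query that is multilevel, or consistent and regular, satisfies
\[
\R(G)\ge d\,(1+2^d/m).
\]
As $d\to\infty$,
\[
\R(A_m)=(3/2)^{d/2}e^{o(d)},\qquad \R_m^*=\beta^{-d}e^{o(d)},
\]
where $\beta=\min_{0\le b\le1}2^{-b/2}(1-b^2/2)^{-1/2}\approx0.8968$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. The three bases are $2$, $\sqrt{3/2}\approx1.225$ and $1/\beta\approx1.115$. The last two correspond to the familiar cutoff rate and Chernoff exponent of the Gaussian channel. Even with the intended proposal, an unbiased gradient is exponentially less efficient than the atomic one.

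\section{Concluding remarks}\label{sec:remarks}

In well-specified models with independent inner samples, unbiased antithetic MLMC saves at most a factor of three in inner samples over atomic APT, up to rounding, and it can lose exponentially. Randomizing the sample size is still useful. A rare second level lowers the best value of $\R$ from $\R(A_m)$ to $\R_m^*$, and no regular consistent query with the same conditional mean cost does better.

These results have limits. Under misspecification the atomic and exact losses generally have different minimizers, and unbiased gradients remain a way to target the exact one. The constant $\R$ describes the final phase of training with fresh simulations. It does not cover repeated passes over a fixed dataset, inner samples shared between simulations, quasi-Monte Carlo points, or rules that evaluate the proposal density. We have not analyzed how to learn the baselines of the two-level query. Finally, the best constant in Theorem~\ref{thm:three} lies between $1$ and $3$, and we do not know whether it equals $1$.

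\appendix

\section{Proof for Lemma~\ref{lem:orth}}\label{app:orth}

We use the standard square-root likelihood argument \cite{ih}. All expectations are conditional on $x$. First let $u$ be bounded, and let $t\ne0$ be small. The stopping time is finite under both $Q$ and $(1+tu)Q$. The likelihood ratio of the stopped record is therefore
\[
\Lambda_t=\frac1{1+t\Pi(u)}\prod_{j=0}^T\big(1+tu(\theta_j)\big),\qquad \E\Lambda_t=1.
\]
Put $U_t=(\sqrt{\Lambda_t}-1)/t$. As $t\to0$, it converges almost surely to
\[
U=\frac12\Big(\sum_{j=0}^Tu(\theta_j)-\Pi(u)\Big).
\]
The inequality $\sqrt y\ge1+\frac12\log y$ and Wald's identity give
\begin{align*}
t^2\,\E U_t^2&=2\big(1-\E\sqrt{\Lambda_t}\big)\le-\E\log\Lambda_t\\
&=\log(1+t\Pi(u))-\Pi(\log(1+tu))-\E[T]\,Q(\log(1+tu))=\mathcal O(t^2).
\end{align*}
Thus $U_t$ is bounded in $L^2$, and so it converges weakly to $U$.

Next, $G\sqrt{\Lambda_t}\to G$ almost surely, and regularity gives convergence of the $L^2$ norms. Hence $G\sqrt{\Lambda_t}\to G$ in $L^2$. By consistency,
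\[
0=\frac{\E[G\Lambda_t]-\E G}{t}=\E\big[G(\sqrt{\Lambda_t}+1)U_t\big]\longrightarrow2\,\E[GU].
\]
Since $\E G=0$, the lemma holds for bounded $u$.

For $Q(u)=0$, Wald's second identity gives $\E(\sum_{j=1}^Tu(\theta_j))^2=\E[T]\,Q(u^2)$. The expectation in the lemma is therefore continuous in $u\in L^2(\Pi+Q)$. Bounded functions with $Q(u)=0$ are dense among all such $u$ with $Q(u)=0$, which completes the proof. \qed

\section{Proof for the bound \eqref{eq:corr}}\label{app:corr}

All expectations are conditional on $x$. Here $w=W$, $c=c_m$ and $Q(k)=0$. Write $D_n=mU/\overline W$, where
\[
\overline W=\frac1{n+1}\sum_{j=0}^nW_j,\qquad U=\frac1{n(n+1)}\sum_{i\ne j}k(\theta_i)(W_j-1).
\]
By \eqref{eq:sym}, $\E|D_n|^2=m^2\,\Eiid[|U|^2/\overline W]$.

Under $\Eiid$, both factors in each term of $U$ are centered. Two terms are therefore uncorrelated unless they have the same unordered pair of indices. The event $\overline W\ge1/2$ thus contributes at most
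\[
2m^2\,\Eiid|U|^2\le\frac{4m^2}{n(n+1)}\,Q(|k|^2)\,Q\big((W-1)^2\big).
\]

On the event $\overline W<1/2$, we have $0\le n^{-1}\sum_{j\ne i}W_j\le1$ for every $i$. Together with $m|k|\le W|h-c|$, this gives
\[
m|U|\le\frac1{n+1}\sum_iW_i|h_i-c|,\qquad\text{and so}\qquad
\frac{m^2|U|^2}{\overline W}\le\frac1{n+1}\sum_iW_i|h_i-c|^2
\]
by the Cauchy--Schwarz inequality. By symmetry, for $n\ge2$ this event contributes at most
\[
\Pi(|h-c|^2)\;\mathbb P\Big(\frac1n\sum_{j=1}^nW_j\le\frac34\Big).
\]
The $W_j$ are iid and nonnegative with mean one, so Chernoff's bound makes this exponentially small in $n$. \qed

\section{Proof for Proposition~\ref{prop:gauss}}\label{app:gauss}

We may take $h=\theta$. We have $x\sim\mathcal N(0,2\Id)$ and $\Pi=\mathcal N(x/2,\Id/2)$, so $S=\theta-x/2$ and $F=\Id/2$. The weight $W$ is a product over coordinates and is bounded in $\theta$ for each $x$. Below, to \emph{tilt} means to reweight the law under which $x$ and the $\theta_j$ are independent.

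\emph{Unbiased queries.} In one coordinate, tilting by $W^2$ gives a measure of mass $2$. After normalization, $(\theta,x)$ is centered Gaussian with covariance $\left(\begin{smallmatrix}3&4\\4&6\end{smallmatrix}\right)$, so $\theta-x/2$ has variance $1/2$. Hence $\Sigma=2^dF$, and the first claim follows from Theorems~\ref{thm:three} and \ref{thm:lower}(iii).

By rotation invariance, $F_m$ and $I_m$ are multiples of the identity. Therefore
\[
\R(A_m)=\frac{d^2}{2\tr F_m},\qquad \R_m^*=\frac{d^2}{2\tr I_m}.
\]

\emph{Atomic APT.} By Lemma~\ref{lem:laplace} it suffices to take $m=1$. From \eqref{eq:pairs},
\[
\tr F_1=\frac14\,\Eiid\left[\sqrt{W_0W_1}\;\frac{|\theta_0-\theta_1|^2}{\cosh\big(\frac12\log(W_0/W_1)\big)}\right].
\]
Tilting by $\sqrt{W_0W_1}$ gives a measure of mass
\[
\Eiid\exp\big(-|\theta_0-\theta_1|^2/8\big)=(2/3)^{d/2}.
\]
After normalization it is the $d$-fold product of a nondegenerate Gaussian law on $\mathbb R^3$ that is symmetric in $\theta_0$ and $\theta_1$. The bound $\cosh\ge1$ gives $\tr F_1=\mathcal O(d)(2/3)^{d/2}$. Under the tilted law, $d^{-1}\log(W_0/W_1)\to0$ in probability, and $d^{-1}|\theta_0-\theta_1|^2$ tends to a positive constant. Hence $\tr F_1\ge(2/3)^{d/2}e^{-o(d)}$.

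\emph{The optimum.} The pair $(\theta,x)$ has correlation $1/\sqrt2$ in each coordinate under the joint law of the simulation. A Gaussian integral then gives
\[
\E\,Q(W^{1-b})=\Big(2^{-b/2}(1-b^2/2)^{-1/2}\Big)^d,\qquad0\le b\le1.
\]
The minimum $\beta^d$ is attained at an interior point $b\approx0.578$. Put $\gamma=1-b$. Tilting by $W^\gamma$ gives $\beta^d$ times the $d$-fold product of a nondegenerate centered Gaussian law. Since $b$ is a stationary point, $\log W$ has mean zero under this law. For $m\ge1$,
\[
\tfrac12W^\gamma e^{-|\log W|}\le\omega\le mW^\gamma .
\]
The vector $c_m$ minimizes $Q(\omega|\theta-c|^2)$ over $c$, so
\[
\tr I_m\le m\,\E\,Q(W^\gamma|\theta|^2)=\mathcal O(d)\,\beta^d.
\]
By symmetry $c_m$ is parallel to $x$, and therefore
\[
|\theta-c_m|^2\ge|\theta|^2-(\theta^Tx)^2/|x|^2.
\]
Under the tilted law, the right side divided by $d$ tends in probability to a positive constant, and $d^{-1}\log W\to0$ in probability. Hence $\tr I_m\ge\beta^de^{-o(d)}$. \qed

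\end{document}
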